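# A Short Convergence Proof for Robust Concave Utility Maximization over Chance Constraints

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the convergence theorem of Wang, Mehrotra and Peng for chance-constrained maximization of worst-case expected utility. The utility is concave, lies between two continuous concave bounds, and belongs to an $L_p$ ball around a reference function. The theorem says that discretizing this ambiguity set preserves optimal values and optimal solutions in the limit. We assume that the problem is feasible, that the mesh tends to zero, and that some admissible utility lies strictly inside the ball. The last condition holds when the reference utility is admissible, which the original proof also uses. One explicit construction then compares the true and discretized problems in both directions. It needs no compactness of function families and no bound on marginal utility, and it gives a uniform error bound. A separate argument shows that, without the interior point, convergence holds exactly when the discretized sets are eventually nonempty.

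*Key words*: robust expected utility, chance constraint, piecewise linear approximation, convergence, error bound

## 1. Introduction

A planner who allocates operating room time or inventory loses value both by using too little of the resource and by using too much. A concave utility that rises to a peak and then falls describes this trade-off, but it is seldom known exactly. Wang et al. (2025) therefore optimize against the worst member of a set of such utilities, with chance constraints to protect service levels. To solve the model they replace that set by a discretized one. Their Theorem 2 justifies the replacement, and it is the result that we reprove here.

### 1.1. Modeling Framework

Let $\mathcal X\subset\mathbb R^n$ be compact, possibly with integrality restrictions, and let $\tilde\xi$ be a random vector with finite support. For each $j$ in a finite set $\mathcal J$, the outcome $f_j(x,\tilde\xi)$ takes values in $\Theta:=[-\theta_1,\theta_2]$, where $\theta_1,\theta_2>0$. Given thresholds $t_j$ and a risk level $\varepsilon\in[0,1]$, put

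$$
\mathcal F:=\{x\in\mathcal X:\ \mathbb P(f_j(x,\tilde\xi)\le t_j)\ge1-\varepsilon\ \ \forall j\in\mathcal J\},\qquad
\Phi(x,u):=\sum_{j\in\mathcal J}\mathbb E[u(f_j(x,\tilde\xi))].
$$

For an ambiguity set $\mathscr U$ of utilities, the robust utility maximization problem is

$$
\text{(RUM)}\qquad \underset{x\in\mathcal F}{\text{maximize}}\ \ \pi(x):=\inf_{u\in\mathscr U}\Phi(x,u).
$$

### 1.2. An Illustrative Example

The bin packing and newsvendor experiments of Wang et al. (2025) use the power utilities

$$
u_r(a)=\min\{1+a/\theta_1,\ 1-a/\theta_2\}^{1-r}.
$$

The lower bound is $u_{0.41}$, the upper bound is $u_{0.68}$, and the reference is $u_{0.55}$. Every function between these bounds has unbounded slope at the ends of $\Theta$. A convergence proof that relies on bounded derivatives therefore excludes this example. The proof below includes it.

### 1.3. Literature Review

**1.3.1. Convergence of Discretized Utility Sets.** Armbruster and Delage (2015) and Hu and Mehrotra (2015) studied worst-case expected utility over sets of increasing utilities. The latter paper proves convergence of a partition-based approximation.

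For (RUM), the only convergence proof we know is that of Wang et al. (2025), which passes through their Lemmas 2–9. It extracts limits of utilities with the Arzelà–Ascoli theorem and constructs approximating sequences in the opposite direction. A theorem of Alvarez-Mena and Hernández-Lerma (2005) then gives pointwise convergence of the objectives. This is upgraded to uniform convergence, and a stability theorem from Shapiro et al. (2009) completes the argument.

**1.3.2. Error Bounds in Preference Robust Optimization.** Guo et al. (2024) derived error bounds for piecewise linear approximation under moment-type constraints. Wu et al. (2023) treated several attributes, using a Hoffman-type lemma, Slater's condition and a common Lipschitz constant. Wu and Xu (2022) obtained bounds for Kantorovich-type balls of Lipschitz utilities. These are the closest quantitative results, although they concern different ambiguity sets.

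Several of our ingredients are known. Restoring feasibility by mixing with a Slater point goes back at least to Robinson (1975), and Lemma 6 of Wang et al. (2025) mixes with the reference utility. Their Lemma 1 uses the fact that interpolation lowers a concave function. The estimate of a Riemann sum by total variation is classical, as is the passage from uniformly convergent objectives to convergent maximizers.

### 1.4. Contributions of This Paper

- We replace the limit arguments with one construction. Given a utility in *either* ambiguity set, we take a minimum of four concave functions and mix it with a fixed utility. The result lies in the true set, and its interpolant lies in the discretized set. Neither exceeds the original utility by more than a small constant.
- Under Assumption 1 (feasibility, continuous outcomes, continuous concave bounds and reference, vanishing mesh, and Slater's condition), this proves the convergence theorem with an explicit error bound. Bounded derivatives and linear outcomes are not needed.
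- We settle the case in which Slater's condition fails. The theorem as printed can then be false, because the discretized sets can be empty. We show that this is the only obstruction. This complement is not needed when the reference utility is admissible.

### 1.5. Organization

Section 2 defines the two ambiguity sets, Section 3 states the results, and Section 4 concludes. The complete proof of the main theorem is in Appendix A. Appendix B treats the case without a Slater point.

## 2. Model Formulation

### 2.1. The Ambiguity Set Definition

Let $\mathscr U'$ be the set of continuous concave functions $u:\Theta\to[0,1]$ with

$$
u(-\theta_1)=0,\qquad u(0)=1,\qquad u(\theta_2)=0. \tag{1}
$$

Such a function is nondecreasing to the left of $0$ and nonincreasing to the right, so its total variation is $2$. Fix bounds $\underline u,\bar u$, a reference function $u_0$, and numbers $b>0$ and $1\le p<\infty$. Define

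$$
\mathscr B:=\{u\in\mathscr U':\underline u\le u\le\bar u\},\qquad
G(u):=\int_\Theta|u(a)-u_0(a)|^p\,da,\qquad
\mathscr U:=\{u\in\mathscr B:G(u)\le b\}.
$$

### 2.2. Discretization of (RUM)

For each $N$, take break points $-\theta_1=a_0<\dots<a_N=\theta_2$ that include $0$, and let $h_N:=\max_k(a_{k+1}-a_k)$. Write $I_Nu$ for the piecewise linear interpolant of $u$ at these points. The operator $I_N$ preserves order and concavity, and $I_Nu\le u$ for concave $u$. Define

$$
G_N(u):=\sum_{k=0}^{N-1}|u(a_k)-u_0(a_k)|^p(a_{k+1}-a_k),
$$

$$
\mathscr U_N:=\{u\in\mathscr U':\ I_N\underline u\le u\le I_N\bar u,\ \ G_N(u)\le b\}.
$$

The absolute values in $G_N$ follow the norm constraint (11e) of Wang et al. (2025). The discretized problem is

$$
(\text{RUM}_N)\qquad \underset{x\in\mathcal F}{\text{maximize}}\ \ \pi_N(x):=\inf_{u\in\mathscr U_N}\Phi(x,u).
$$

Let $y^*,Z^*$ be the optimal value and solution set of (RUM), and let $y_N,Z_N$ be those of $(\text{RUM}_N)$. Put $D(Z_N,Z^*):=\sup_{x\in Z_N}\operatorname{dist}(x,Z^*)$.

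## 3. Convergence Analysis

**Assumption 1.**

*(i) $\mathcal F\ne\emptyset$, and each $f_j(\cdot,\xi)$ is continuous on $\mathcal X$.*

*(ii) $\underline u$, $\bar u$ and $u_0$ are continuous and concave, and $h_N\to0$.*

*(iii) There is $v\in\mathscr B$ with $\sigma:=b-G(v)>0$.*

Feasibility and $h_N\to0$ are implicit in Wang et al. (2025). Their Appendices A.2 and A.6 also use the admissibility of $u_0$, which gives (iii) with $v=u_0$ and $\sigma=b$. Proposition 1 below covers the case in which (iii) fails.

Let $L:=\theta_1+\theta_2$, and let $V$ be the total variation of $u_0$, which is finite by concavity. Put

$$
m:=\max_\Theta\max\{|u_0|,|1-u_0|\},\qquad K:=p\,m^{p-1},
$$

$$
\delta_N:=\max_\Theta(\underline u-I_N\underline u),\qquad
e_N:=K\big(L\delta_N+(2+V)h_N\big),\qquad
\tau_N:=\delta_N+e_N/\sigma .
$$

Since $\underline u$ is uniformly continuous, $\delta_N$, $e_N$ and $\tau_N$ all tend to zero.

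Lemma 1 compares the integral with its Riemann sum, uniformly over all utilities.

**Lemma 1.** *Under Assumption 1(ii), for all $u,g\in\mathscr U'$ and all $H,H'\in\{G,G_N\}$,*

$$
|H(g)-H'(u)|\le K\big(L\|g-u\|_\infty+(2+V)h_N\big).
$$

Lemma 2 contains the construction.

**Lemma 2.** *Suppose that Assumption 1 holds and $e_N\le\sigma$. For every $u\in\mathscr U\cup\mathscr U_N$ there is $w\in\mathscr U$ such that*

$$
I_Nw\in\mathscr U_N\qquad\text{and}\qquad I_Nw\le w\le u+\tau_N .
$$

Because $\Phi$ is monotone in $u$, these one-sided inequalities suffice to compare the two infima.

**Theorem 1.** *Suppose that Assumption 1 holds. Whenever $e_N\le\sigma$, and hence for all large $N$, the sets $\mathscr U_N$, $Z_N$ and $Z^*$ are nonempty and*

$$
|y_N-y^*|\ \le\ \sup_{x\in\mathcal X}|\pi_N(x)-\pi(x)|\ \le\ |\mathcal J|\,\tau_N. \tag{2}
$$

*Moreover, $y_N\to y^*$ and $D(Z_N,Z^*)\to0$ as $N\to\infty$.*

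If $u_0\in\mathscr U$, then $K=p$, $V=2$, and we may take $\sigma=b$. In that case

$$
\tau_N=\delta_N+\frac{p\,(L\delta_N+4h_N)}{b}.
$$

In the example of Section 1.2, the inequality $|s^{0.59}-t^{0.59}|\le|s-t|^{0.59}$ gives $\delta_N\le(h_N/\min\{\theta_1,\theta_2\})^{0.59}$. The error there is thus $O(h_N^{0.59})$.

**Remark 1.** Lemma 3 of Wang et al. (2025) uses a common derivative bound $M$. As a hypothesis on the sets above, this bound can simply be dropped. If it is instead imposed as an additional constraint in both sets, the resulting model is a special case of ours.

Indeed, by concavity and (1), a function $u\in\mathscr U'$ is $M$-Lipschitz exactly when $u\le c$, where $c(a):=M\min\{a+\theta_1,\theta_2-a\}$. Replacing $\bar u$ by $\min\{\bar u,c\}$ therefore produces the constrained true set. It also produces a subset of the constrained discretized set, and this subset contains $I_Nu\le u$ for every member $u$ of that set. So it gives the same $\pi$ and $\pi_N$.

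Condition (iii) cannot be weakened to $\mathscr U\ne\emptyset$, which is the condition printed in Wang et al. (2025).

**Example 1.** Let $\Theta=[-1,1]$ and $T(a)=1-|a|$. Take $\underline u=\bar u=T$, $u_0=\min\{1,2T\}$, $p=2$ and $b=G(T)=1/6$. Then $\mathscr U=\{T\}$. On the uniform grids with $N=4,8,16,\dots$, we have $G_N(T)=1/6+h_N^2/3>b$. Hence $\mathscr U_N=\emptyset$ and $y_N=+\infty$.

This is the only way in which convergence can fail.

**Proposition 1.** *Suppose that Assumption 1(i)–(ii) holds and $\mathscr U\ne\emptyset$, but (iii) fails. Then $\mathscr U$ is a singleton. If $\mathscr U_N\neq\emptyset$ for all large $N$, then $y_N\to y^*$ and $D(Z_N,Z^*)\to0$.*

## 4. Concluding Remarks

Under Assumption 1, convergence of the discretized model follows from three elementary facts. Concave functions are closed under minima, they are closed under mixtures, and they lie above their interpolants. The same argument bounds the error in the optimal value. It gives no rate for $D(Z_N,Z^*)$, which would depend on how sharply $\pi$ decreases away from $Z^*$.

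## Appendix A: Proof of Lemmas and Theorem

### A.1. Proof of Lemma 1

The functions $u-u_0$ and $g-u_0$ take values in $[-m,m]$, where $t\mapsto|t|^p$ is $K$-Lipschitz. Hence $|H(g)-H(u)|\le KL\|g-u\|_\infty$, and $\varphi:=|u-u_0|^p$ has total variation at most $K(2+V)$.

On $[a_k,a_{k+1}]$, the difference $|\varphi(a)-\varphi(a_k)|$ is at most the variation of $\varphi$ on that interval. Integrating and summing over $k$ gives $|G(u)-G_N(u)|\le K(2+V)h_N$. The triangle inequality finishes the proof. □

### A.2. Proof of Lemma 2

Put $\lambda:=e_N/\sigma\in[0,1]$, and define

$$
g:=\min\{u+\delta_N,\ u+v,\ \bar u,\ 1\},\qquad w:=(1-\lambda)g+\lambda v .
$$

Whether $u\in\mathscr U$ or $u\in\mathscr U_N$, we have $\underline u-\delta_N\le u\le\bar u$. The four functions in the minimum are therefore continuous concave majorants of $u$. They also lie above $\underline u$: the first by the preceding inequality, and the other three because they lie above $v$. The bounds $u\le g\le\min\{u+v,1\}$ show that $g$ takes values in $[0,1]$ and satisfies (1). Thus

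$$
g\in\mathscr B,\qquad u\le g\le u+\delta_N .
$$

It follows that $w\in\mathscr B$ and $w\le g+\lambda\le u+\tau_N$.

At least one of $G(u)$ and $G_N(u)$ is at most $b$. So, for both $H=G$ and $H=G_N$, Lemma 1 gives $H(g)\le b+e_N$ and $H(v)\le b-\sigma+e_N$. By convexity of $H$,

$$
H(w)\le b+e_N-\lambda\sigma=b .
$$

In particular, $w\in\mathscr U$. Finally, $I_Nw$ belongs to $\mathscr U'$, lies between $I_N\underline u$ and $I_N\bar u$, and satisfies $G_N(I_Nw)=G_N(w)\le b$. Hence $I_Nw\in\mathscr U_N$, and $I_Nw\le w$ by concavity. □

### A.3. Proof of Theorem 1

Let $e_N\le\sigma$. Lemma 2 with $u=v$ shows that $\mathscr U_N\ne\emptyset$. For any $x\in\mathcal X$ and $u\in\mathscr U\cup\mathscr U_N$, it gives

$$
\max\{\pi(x),\pi_N(x)\}\le\Phi(x,w)\le\Phi(x,u)+|\mathcal J|\tau_N .
$$

Taking the infimum over $u$ yields

$$
\max\{\pi(x),\pi_N(x)\}\le\min\{\pi(x),\pi_N(x)\}+|\mathcal J|\tau_N .
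$$

This proves (2), and so $y_N\to y^*$.

It remains to treat the solution sets. Each probability in the definition of $\mathcal F$ is a finite nonnegative combination of indicators of closed sets, so it is upper semicontinuous in $x$. Hence $\mathcal F$ is compact. The functions $\pi$ and $\pi_N$ are infima of continuous functions, so they are upper semicontinuous and attain their maxima on $\mathcal F$.

Write $\eta_N:=\sup_{\mathcal X}|\pi_N-\pi|$, which tends to zero. Every $x\in Z_N$ satisfies $\pi(x)\ge y^*-2\eta_N$. For $\rho>0$, the set $\{x\in\mathcal F:\operatorname{dist}(x,Z^*)\ge\rho\}$ is compact. If it is nonempty, the maximum of $\pi$ on it is strictly less than $y^*$. It therefore misses $Z_N$ for all large $N$, which proves $D(Z_N,Z^*)\to0$. □

## Appendix B: The Case Without a Slater Point

This appendix proves Proposition 1 and plays no part in Theorem 1. Its uniqueness step for $p=1$ is related to results on best $L_1$ approximation by convex functions, such as Zwick (1988). We prove the version with bounds directly.

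Fix $v\in\mathscr U$. Let $\widehat{\mathscr B}$ be the set of concave functions $u:(-\theta_1,\theta_2)\to[0,1]$ with $u(0)=1$ and $\underline u\le u\le\bar u$. For such a $u$ and $k\ge1$, the function $\min\{u,kv\}$, extended by zero at the endpoints, lies in $\mathscr B$. It tends to $u$ pointwise on the open interval as $k\to\infty$. Since (iii) fails, bounded convergence gives $G\ge b$ on $\widehat{\mathscr B}$. Thus every member of $\mathscr U$ minimizes $G$ on $\widehat{\mathscr B}$.

### B.1. Uniqueness of the Minimizer

For $p>1$, uniqueness follows from strict convexity. Let $p=1$, and let $u_1,u_2$ be minimizers. Their midpoint is also a minimizer, so equality in the triangle inequality shows that $u_0$ never lies strictly between them. On a component $S$ of $\{u_1<u_2\}$, connectedness then gives either $u_0\le u_1$ throughout or $u_0\ge u_2$ throughout.

In the first case, replace $u_2$ by $u_1$ on $S$. The result is concave. Indeed, if the left endpoint $\alpha$ of $S$ is interior to $\Theta$, then $u_1(\alpha)=u_2(\alpha)$ and $u_2'(\alpha-)\ge u_2'(\alpha+)\ge u_1'(\alpha+)$. The right endpoint is symmetric. We obtain a member of $\widehat{\mathscr B}$ with a smaller value of $G$, which is impossible. Exchanging the roles of $u_1$ and $u_2$ as well, we conclude that

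$$
u_0\ge\max\{u_1,u_2\}\quad\text{wherever }u_1\ne u_2. \tag{3}
$$

Now consider the least concave majorant of $u_1$ and $u_2$,

$$
w(a)=\sup\{t\,u_1(\alpha)+(1-t)\,u_2(\beta):\ t\in[0,1],\ t\alpha+(1-t)\beta=a\}.
$$

It lies below $\min\{\bar u,1\}$, so $w\in\widehat{\mathscr B}$. A term in the supremum is at most $u_2(a)$ if $u_1(\alpha)=u_2(\alpha)$, and at most $u_1(a)$ if $u_1(\beta)=u_2(\beta)$. Otherwise it is at most $u_0(a)$, by (3) and the concavity of $u_0$. Using (3) again, for $i=1,2$ we get

$$
u_i\le w\le\max\{u_0,u_1,u_2\}=\max\{u_0,u_i\}.
$$

Hence $G(w)=b-\int(w-u_i)$. Minimality forces $u_1=w=u_2$, and so $\mathscr U=\{v\}$.

### B.2. Convergence

Choose any $u_N\in\mathscr U_N$. These functions are uniformly bounded and monotone on each side of $0$. By Helly's selection theorem, every subsequence has a further subsequence that converges pointwise.

Since $\underline u-\delta_N\le u_N\le\bar u$, the limit restricts to a member of $\widehat{\mathscr B}$. By Lemma 1 and bounded convergence, its value of $G$ is at most $b$. It also vanishes at the endpoints, so it equals $v$ by Section B.1.

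Monotone functions that converge pointwise on a compact interval to a continuous limit converge uniformly (Pólya's theorem). Therefore $\sup_{u\in\mathscr U_N}\|u-v\|_\infty\to0$, and $\pi_N\to\pi$ uniformly on $\mathcal X$. This gives $y_N\to y^*$, and the last two paragraphs of Section A.3 give $D(Z_N,Z^*)\to0$. □
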